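# Attack Detection for Markov Kernels: When Dynamic Watermarking Secures a Nonlinear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fully observed controlled Markov chain whose sensor is held by an attacker who knows everything except the current randomized action. The state and action spaces are compact, the model satisfies mild continuity conditions, the policy is memoryless with a positive density, and the closed loop satisfies Doeblin's condition. We prove that every undetectable attack is truthful if and only if one explicit attack becomes truthful on average. This holds for irreducible finite plants, for plants that are equally informative about the action at every state, and for general plants when the information rate $I$ of the feedback is below the forgetting rate $\kappa$ of the plant. For every $I>\kappa>0$ it can fail. With no condition on $I$, one scalar watermark secures a Baire-generic smooth plant with truncated Gaussian noise in any dimension. Finally, we give a kernel detector that uses only a reference record and a Doeblin bound. Against every attack, it keeps the damage in excess of any level above the undetectable one logarithmic in the mean time between false alarms.

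## I. Introduction

A change detector in a control loop sees only what the sensor reports. After a fault, the reports follow a new Markov kernel. After an attack, they follow whatever law the attacker finds convenient. Dynamic watermarking [1], [2] responds by randomizing the control input privately, so that honest reports carry a trace of the randomization. The basic question is whether an attacker can reproduce this trace and still lie about the state.

Chen, Tang and Gupta [3] proposed a detector based on maximum mean discrepancy (MMD) for a change between two unknown Doeblin kernels. They bounded its mean time between false alarms (MTBFA) and its mean delay (MD), and they named attack detection and watermarking of general nonlinear systems as a goal. Later work covers hidden Markov models [4], mixing processes [5] and learned scores [6]. These results assume that the observed law after the change differs from the law before it, which is what an attacker tries to prevent.

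Guarantees against arbitrary attacks are due to Satchidanandan and Kumar [2], [7]. For classes of linear plants, they show that an undetected sensor can only add distortion of zero power. Similar guarantees exist for particular nonlinear models, such as vehicle dynamics [8]. Tang, Song and Gupta [9] give a watermarking algorithm with false alarm and delay bounds for finite Markov decision processes. Recent nonlinear and model-free results restrict the attacker, to replay in [10] and to an imperfect model in [11]. We know of no earlier necessary and sufficient condition for a general Markov kernel against arbitrary attacks.

The difficulty is that a nonlinear plant reveals the watermark better in some states than in others. False reports steer the plant. The attacker may therefore try to hold it where the watermark is easy to read, and use the surplus information to forge a different trajectory.

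**Our Contribution:** Under Assumptions 1 and 2 below, we prove the following.

- **A characterization.** Suppose the plant is finite and irreducible, or is equally informative at every state, or satisfies $I<\kappa$. Then every undetectable attack preserves an explicit signature of each transition, and security is decided by a single attack (Theorems 4 and 5).
- **A sharp threshold.** We give a family of loops that are secure when $I<\kappa$ and insecure when $I>\kappa$ (Theorem 7).
- **Generic security.** Almost every finite plant with at least two actions is secure under every policy of full support (Corollary 6). A generic smooth plant with truncated Gaussian noise is secured by one scalar input (Theorem 8).
- **A model-free detector.** One MMD rule, with an MTBFA of order at least $e^b$, limits every attack to the undetectable damage rate plus any fixed tolerance, up to an additive $O(b)$. No detector with a comparable false alarm guarantee achieves a lower rate (Theorems 9 and 10).

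Section II recalls kernel embeddings and Section III sets up the problem. Section IV states the results, and Section V describes the example behind the threshold. Proofs are in the Appendix.

## II. Preliminaries

Let $\mathbb Y$ be a compact metric space, and give the set $\mathcal P(\mathbb Y)$ of probability measures the weak topology. A continuous positive definite kernel $k$ with $|k|\le1$ has the mean embedding $\mathsf m(\nu)=\int k(y,\cdot)\,\nu(dy)$ in its reproducing kernel Hilbert space. The MMD is
$$\gamma_k(\nu,\nu')=\|\mathsf m(\nu)-\mathsf m(\nu')\|.$$
The kernel is *characteristic* if $\mathsf m$ is injective [12]. Such a kernel always exists: take $\sum_{i\ge1}2^{-i}\psi_i(y)\psi_i(y')$ with $(\psi_i)$ dense in the unit ball of $C(\mathbb Y)$. On a subset of Euclidean space, a Gaussian kernel will do. We write $\mathsf m$ for an injective embedding on whichever space is in use.

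We need Pinelis's inequality [13, Theorem 3.5]. If $D_1,\dots,D_n$ are martingale differences in a separable Hilbert space with $\|D_i\|\le B$, then
$$\mathbb P\Big(\Big\|\sum_i D_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2nB^2}\Big).\tag{1}$$

## III. Problem Formulation

The state space $\mathbb X$ and action space $\mathbb A$ are compact metric spaces, and $\operatorname{dist}\le1$ on $\mathbb X$. The plant is a Markov kernel $P(x,a,dx')$. On receiving the report $z$, the controller privately draws its action from
$$U(z,da)=r(z,a)\,\mu(da),\qquad \mu\in\mathcal P(\mathbb A).$$
This randomization is the watermark. The open-loop and closed-loop kernels are
$$P_o(x,\cdot)=\int P(x,a,\cdot)\,\mu(da),\qquad P_c(x,\cdot)=\int P(x,a,\cdot)\,U(x,da).$$
Let $\Lambda:\mathbb X^2\to\mathcal P(\mathbb A)$ be a Borel version of the posterior of the action given a transition. That is, for every $x$,
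$$\mu(da)P(x,a,dx')=P_o(x,dx')\,\Lambda(x,x')(da).\tag{2}$$

**Assumption 1 (Regularity).** The kernel $P$ is weakly continuous, and $r$ is continuous and positive. For every $x$ and $P_o(x,\cdot)$-almost every $x'$, the map $\Lambda$ is continuous at $(x,x')$.

The conditions on $P$ and $\Lambda$ hold for finite plants and for plants with jointly continuous transition densities.

**Assumption 2 (Doeblin's Condition).** There are $l\ge1$, $\lambda>0$ and $\phi\in\mathcal P(\mathbb X)$ with $P_c^l(x,\cdot)\ge\lambda\phi$ for all $x$.

Both assumptions are in force throughout. Let $\pi$ be the invariant law of $P_c$, and let $F$ be the law of the stationary state-action sequence with an honest sensor. This sequence is ergodic.

Write $X_t$, $Z_t$ and $A_t$ for the true state, the report and the action. The full history and the controller's history are
$$\mathcal F_t=\sigma(X_s,Z_s,A_{s-1}:s\le t),\qquad \mathcal G_t=\sigma(Z_s,A_{s-1}:s\le t).$$

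**Definition 1.** An *attack* is a process for which, given $\mathcal F_t$, the triple $(A_t,X_{t+1},Z_{t+1})$ has law
$$U(Z_t,da)\,P(X_t,a,dx')\,K_t(x',dz')\tag{3}$$
for some $\mathcal F_t$-measurable kernel $K_t$. Time runs over $\mathbb Z$, or over $t\ge1$ with an arbitrary initial law.

The attacker may thus use the model, the true states, all earlier actions, private randomness and unlimited memory. It learns about $A_t$ only through $X_{t+1}$ before it must report $Z_{t+1}$.

**Definition 2.** An attack indexed by $\mathbb Z$ is *stealthy* if it is stationary and $(Z_t,A_t)_t$ has law $F$. The loop is *secure* if $Z_0=X_0$ almost surely under every stealthy attack. For a continuous damage function $d:\mathbb X^2\to[0,1]$, the *undetectable damage* is
$$v(d)=\sup\{\mathbb E\,d(X_0,Z_0):\text{stealthy attacks}\}.$$

Security means $v(\operatorname{dist})=0$. Lemma 3 will show that nonstationary attacks gain nothing in the long run.

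Two rates enter the results:
$$I=\int \mathrm{KL}\big(U(z,\cdot)\,\|\,\mu\big)\,\pi(dz),\qquad
\kappa=-\lim_{n\to\infty}\frac1n\log\sup_{x,z}\|P_o^n(x,\cdot)-P_o^n(z,\cdot)\|_{TV}.$$
Here $\|\cdot\|_{TV}$ is the supremum over events, and the limit exists in $[0,\infty]$ by submultiplicativity. Any $\mu$ compatible with Assumption 1 may be used. If $\mu$ is the stationary law of the action, then $I$ is the mutual information between state and action.

### A. The Signature of a Transition

Let $c_0$ be a constant function on $\mathbb X$. Recursively, let $c_{n+1}(x)$ be the law of
$$\big(\Lambda(x,X'),c_0(X'),\dots,c_n(X')\big),\qquad X'\sim P_o(x,\cdot).$$
Each $c_n$ is a Borel map into a compact metrizable space. Put $c=(c_n)_{n\ge0}$ and
$$S(x,x')=\big(\Lambda(x,x'),c(x')\big),\qquad E=\{(x,z):c(x)=c(z)\}.$$
We call $S$ the *signature*. Describing an experiment by its posterior is due to Blackwell [14], and $E$ is a probabilistic bisimulation in the sense of Larsen and Skou [15].

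Let $\sigma_x$ be the law of $S(x,X')$ when $X'\sim P_o(x,\cdot)$. Let $R(x,s,\cdot)$ be a jointly measurable version of the conditional law of $X'$ given $S(x,X')=s$. The *resampling attack* draws
$$Z_{t+1}\sim R\big(Z_t,S(X_t,X_{t+1}),\cdot\big).$$
It keeps the signature and redraws everything else.

**Lemma 1.** *Started from $(x,z)\in E$, the resampling attack stays in $E$ and satisfies $S(Z_t,Z_{t+1})=S(X_t,X_{t+1})$. The sequence $(Z_t,A_t)$ has exactly the law of the honest loop started at $z$.*

**Proof:** See Appendix A. ∎

### B. MMD Estimation for Attacked Observations

Put $\mathbb O=\mathbb X\times\mathbb A$ and $O_t=(Z_t,A_t)$. Attacked reports need not be Markov, so we replace the pair measure of [3] by windows of all lengths. Choose continuous characteristic kernels $k_j$ on $\mathbb O^j$ with $|k_j|\le1$, and set
$$k(o,o')=\sum_{j\ge1}2^{-j}k_j(o_{1:j},o'_{1:j}).$$
This kernel is continuous and characteristic on $\mathbb O^{\mathbb N}$. For a block $J$ of $n$ consecutive times, extend $(O_t)_{t\in J}$ periodically, and let $\hat F_J$ be the empirical law of its $n$ shifts. Fix any $L\ge(l+1)/\lambda$.

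**Lemma 2.** *For the honest loop with any initial law, any block $J$ of length $n$ and any $u\ge1$,*
$$\gamma_k(\mathbb E\hat F_J,F)\le\frac{12L}n,\qquad \mathbb P\Big(\gamma_k(\hat F_J,F)\ge22L\sqrt{u/n}\Big)\le2e^{-u}.$$

**Proof:** See Appendix B. ∎

**Lemma 3.** *For every damage function $d$ and $\epsilon>0$ there are $n_0$ and $C_1$ such that every attack satisfies, for all $n\ge n_0$,*
$$\frac1n\sum_{t=1}^n\mathbb E\,d(X_t,Z_t)\le v(d)+\epsilon+C_1\,\gamma_k(\mathbb E\hat F_{1:n},F).$$

**Proof:** See Appendix C. ∎

### C. Motivating Examples

**Example 1 (Additive plant).** On a torus, let $X_{t+1}=f(X_t)+g(A_t)+w_t$. Here $f$ and $g$ are continuous, and the noise is i.i.d. with a continuous positive density. Then $\Lambda(x,x')=\Lambda_0(x'-f(x))$ for a fixed map $\Lambda_0$, and $c$ is constant. If $\Lambda_0$ is injective, equality of signatures reads
$$Z_{t+1}-f(Z_t)=X_{t+1}-f(X_t).$$
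This is the analogue of zero additive distortion in [2].

**Example 2 (Smooth plant with one input).** Let $\mathbb X\subset\mathbb R^p$ be a closed box with nonempty interior, let $\mathbb A=[0,1]$, and let $f\in C^\infty(\mathbb X\times\mathbb A,\mathbb R^p)$. The next state is $f(X_t,A_t)+w_t$, where $w_t$ is standard Gaussian conditioned on the result lying in $\mathbb X$. The transition density is continuous and positive, so both assumptions hold for every continuous positive $r$.

## IV. Main Results

We first determine what a stealthy attack must preserve.

**Theorem 4 (Rigidity).** *Suppose that one of the following holds:*

- *(a) $\mathbb X$ is finite and $\pi(x)>0$ for all $x$;*
- *(b) $I<\kappa$;*
- *(c) $c_1$ is constant, that is, all states are equally informative about the action.*

*Then every stealthy attack satisfies, almost surely for all $t$,*
$$(X_t,Z_t)\in E\quad\text{and}\quad S(Z_t,Z_{t+1})=S(X_t,X_{t+1}).$$

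**Proof:** See Appendix D. ∎

**Theorem 5 (Characterization).** *Under (a), (b) or (c), the loop is secure if and only if the resampling attack satisfies*
$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\operatorname{dist}(X_t,Z_t)=0\quad\text{from every starting point in }E.\tag{4}$$

**Proof:** See Appendix E. ∎

A question about all history-dependent attacks is thereby reduced to one Markov chain. In particular, (4) holds whenever $S(x,x')$ determines $x'$. For finite plants the criterion is combinatorial. Call a transition $x\to x'$ *possible* if $P_o(x,x')>0$.

**Corollary 6 (Finite Plants).** *Let $\mathbb X$ and $\mathbb A$ be finite, let $\mu$ be uniform, and let $\pi$ be positive. The loop is secure if and only if both of the following hold:*

1. *Distinct possible transitions out of the same state have distinct signatures.*
2. *From every pair in $E$, the diagonal can be reached by pairs of possible transitions with equal signatures.*

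*This criterion is the same for all policies of full support, and it can be checked in polynomial time when $P$ is rational. If $|\mathbb A|\ge2$, it holds for Lebesgue-almost every $P$.*

**Proof:** See Appendix E. ∎

On a finite state space, then, the strength of the watermark does not affect security. On a continuous state space it can.

**Theorem 7 (Sharp Threshold).** *For every $(I,\kappa)\in(0,\infty)^2$ there is a loop with these rates in which $S(x,x')$ determines $x'$, so that (4) holds. This loop is secure if $I<\kappa$ and is not secure if $I>\kappa$.*

**Proof:** See Section V and Appendix F. ∎

A sufficiently nonlinear dependence on a continuous input removes the need for condition (b).

**Theorem 8 (Generic Plants).** *In Example 2, in every dimension $p$, there is a dense $G_\delta$ set of $f\in C^\infty(\mathbb X\times\mathbb A,\mathbb R^p)$ with the following property. The loop is secure for every $\mu$ of full support and every continuous positive $r$.*

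**Proof:** See Appendix G. ∎

The policy in Theorem 8 may be arbitrarily concentrated around any continuous feedback law. By contrast, in a linear plant with one input and standard Gaussian noise, the attacker can redraw all $p-1$ noise components orthogonal to the input direction.

We now give the detector. Let $\hat F_{\rm ref}$ be the empirical law, formed as above, of an independent honest record of length $m$. For $b\ge1$ put $\varepsilon_n=22L\sqrt{(b+2\log n)/n}$ and
$$T=\inf\Big\{t:\ \gamma_k(\hat F_{t-n+1:t},\hat F_{\rm ref})\ge2\varepsilon_n\ \text{ for some }n\le\min(t,m)\Big\}.\tag{5}$$
The rule depends on the model only through $L$. The next two theorems do not require (a), (b) or (c). We write $\mathbb P_\infty$ for the law with no attack.

**Theorem 9 (MTBFA Lower Bound).** *For every initial law and every $t$, we have $\mathbb P_\infty(T\le t)\le7te^{-b}$. Hence $\mathrm{MTBFA}=\mathbb E_\infty T\ge e^b/14$.*

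**Proof:** See Appendix H. ∎

**Theorem 10 (Damage and MD Bounds).** *Let $d$ be a damage function and put $d_t=d(X_t,Z_t)$.*

*(i) For every $\epsilon\in(0,1]$ there is a constant $C$, independent of $b$ and $m$, with the following property. If $m\ge Cb$, then outside a set of reference records of probability at most $2e^{-b}$, every attack satisfies*
$$\mathbb E\Big[\sum_{t=\tau+1}^{T\wedge N}\big(d_t-v(d)-\epsilon\big)\,\Big|\,T>\tau\Big]\le Cb\tag{6}$$
*for all $N>\tau\ge0$ with $\mathbb P(T>\tau)>0$. The attacker may know the reference record.*

*(ii) For every $w$ with $0\le w<v(d)$ there are $\epsilon>0$ and an attack with the following property. If a rule $T'$ satisfies $\mathbb P_\infty(T'\le t)\le t/M$ for all $t$ under the stationary honest law, then for $N=\lfloor\epsilon M/2\rfloor$,*
$$\mathbb E\sum_{t=1}^{T'\wedge N}(d_t-w)\ge\frac{\epsilon N}2.$$

**Proof:** See Appendix H. ∎

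Excess damage is therefore logarithmic in the false alarm horizon at every level above $v(d)$, and linear at every level below it. To read (6) as a delay bound, consider an attack launched at time $\tau$. Suppose that for all large $N$, given $T>\tau$, its expected damage up to $T\wedge N$ is at least $v(d)+2\epsilon$ times its expected duration. Letting $N\to\infty$ gives
$$\mathrm{MD}=\mathbb E[T-\tau\mid T>\tau]\le Cb/\epsilon.$$
For a secure loop and $d=\operatorname{dist}$, this applies with $v(d)=0$. The constant $C$ comes from a compactness argument, and we have no explicit bound on it.

## V. A Worked Example

We describe the loop of Theorem 7. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\rho=e^{-\kappa}$. Choose a smooth positive density $g$ on $\mathbb T$ with $\int g\log g=I$, for instance a von Mises density.

The state is $x=(u,y,\zeta)\in[0,1]\times\mathbb T\times\{\pm1\}$, and the action is $a=(\theta,e)\in\mathbb T\times\{\pm1\}$. The measure $\mu$ is uniform and $r(x,a)=g(u-\theta)$. The plant moves by
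$$u'=\rho\int_0^u g(s-\theta)\,ds+(1-\rho)w,\qquad y'=\theta,\qquad \zeta'=e\,\xi.\tag{7}$$
Here $w$ is uniform on $[0,1]$, and $\xi$ is an independent sign with mean $\chi(u)=(1+u)/3$.

A larger $u$ reveals the private bit $e$ more reliably. An attacker who reports $\tilde u<u$ can therefore forge $\zeta'$ by adding noise. In open loop, the mean gap $u-\tilde u$ shrinks by the factor $\rho$ at each step. In closed loop, the controller favors the angles $\theta$ that stretch the gap, and a small gap has logarithmic growth rate
$$\log\rho+\int g\log g=I-\kappa.$$
This is Kelly's growth-rate identity [16]. Amplifying a small lie is a familiar tactic against unstable linear plants [17]. Here the plant is uniformly ergodic in both open and closed loop, and the feedback supplies the amplification.

## VI. Conclusion

Under any of the conditions (a)–(c), a watermark protects the signature of every transition, and the resampling attack decides whether it protects the state. The condition $I<\kappa$ cannot be extended to any pair of rates with $I>\kappa>0$. In every regime covered by our assumptions, a model-free kernel rule holds all attacks to within any fixed tolerance of the undetectable damage.

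We have not settled the boundary case $I=\kappa$, or found a structural criterion for general plants above the threshold. Explicit constants in (6), partial observations and controllers with memory also remain open.

## VII. Appendix

### A. Proof of Lemma 1

The laws $c_{n+1}(x)$ are the finite-dimensional marginals of $\sigma_x$. Hence $\sigma_x=\sigma_z$ for $(x,z)\in E$.

Write $s_1$ for the posterior component of a signature $s$. Suppose $(X_t,Z_t)=(x,z)\in E$. By (2), the conditional law of $(S(x,X_{t+1}),A_t,X_{t+1},Z_{t+1})$ given $\mathcal F_t$ is
$$r(z,a)\,\sigma_z(ds)\,s_1(da)\,R(x,s,dx')\,R(z,s,dz').\tag{8}$$
Integrating out $x'$ leaves the joint law of the signature, action and next state in an honest step from $z$. So $(A_t,Z_{t+1})$ has the honest conditional law, and $S(z,Z_{t+1})=s=S(x,X_{t+1})$ almost surely. The second component of this equality gives $(X_{t+1},Z_{t+1})\in E$. ∎

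### B. Proof of Lemma 2

We use the standard coupling argument for bounded differences (see [18]). Take $J=\{1,\dots,n\}$ and $G=n\,\mathsf m(\hat F_J)$.

If two sequences agree in their first $j$ coordinates, their feature vectors differ by at most $2\cdot2^{-j/2}$ in norm. Changing one observation therefore changes $G$ by at most $\sum_{j\ge0}2\cdot2^{-j/2}<7$. Replacing the periodic continuation by the true future changes $G$ by at most $\sum_{j\ge1}2\cdot2^{-j/2}<5$.

The chain $O_t$ satisfies Doeblin's condition with constants $l+1$ and $\lambda$. Two copies can thus be coupled so that the expected number of times at which they disagree is at most $L$. Coupling with a stationary copy gives
$$\|\mathbb EG-n\,\mathsf m(F)\|\le7L+5\le12L,$$
which is the first claim.

The same coupling bounds the differences of the Doob martingale of $G$ by $7L$. By (1), $\mathbb P(\|G-\mathbb EG\|\ge10L\sqrt{nu})\le2e^{-u}$. Adding the bias proves the second claim. ∎

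### C. Proof of Lemma 3

We first restate (3). Let $W_t=1/r(Z_t,A_t)$, which is bounded and positive. We claim that (3) holds at time $0$ if and only if
$$\mathbb E\Big[G\cdot\Big(\psi(A_0,X_1)-\iint\psi(a,x')\,U(Z_0,da)P(X_0,a,dx')\Big)\Big]=0,\tag{9}$$
$$\mathbb E\Big[G'\,W_0\Big(\psi'(A_0)-\int\psi'\,d\Lambda(X_0,X_1)\Big)\Big]=0\tag{10}$$
for all continuous $\psi,\psi',G,G'$. Here $G$ depends on finitely many of the coordinates that generate $\mathcal F_0$, and $G'$ may also depend on $X_1$ and $Z_1$.

Indeed, (9) says that $(A_0,X_1)$ has the required conditional law. Given (9), define the probability measure $\tilde{\mathbb P}=W_0\,\mathbb P$. It is equivalent to $\mathbb P$ and agrees with it on $\mathcal F_0$. Under $\tilde{\mathbb P}$, the pair $(A_0,X_1)$ has conditional law (2) with $x=X_0$. Equation (10) then says that
$$\text{under }\tilde{\mathbb P},\quad A_0\text{ has law }\Lambda(X_0,X_1)\text{ given }(\mathcal F_0,X_1,Z_1).\tag{11}$$
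This holds exactly when the conditional $\tilde{\mathbb P}$-law of the triple has the form $\mu(da)P(X_0,a,dx')K_0(x',dz')$. Multiplying by $r(Z_0,a)$ gives (3).

Now suppose the lemma is false. Then for each $j$ there are an attack and a length $n_j\ge j$ with mean damage at least $v(d)+\epsilon$ and $\gamma_k(\mathbb E\hat F_{1:n_j},F)\le1/j$. Extend $(X_t,Z_t,A_t)_{t\le n_j}$ periodically and apply a uniform random shift. The resulting laws $Q_j$ are stationary on a compact space, so a subsequence converges weakly to a stationary law $Q$.

Under $Q$, the mean damage is at least $v(d)+\epsilon$. The reports and actions have law $F$, because $k$ is continuous and characteristic.

Under $Q_j$, the left sides of (9) and (10) are $O(1/n_j)$, since only the shifts near the end of a period contribute. The integrand in (9) is continuous, so (9) holds under $Q$. Consequently the $Q$-law of $X_1$ given $X_0$ is absolutely continuous with respect to $P_o(X_0,\cdot)$. By Assumption 1, the bounded integrand in (10) is then $Q$-almost surely continuous, so (10) holds under $Q$ too.

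Thus $Q$ is a stealthy attack with damage above $v(d)$, a contradiction. ∎

### D. Proof of Theorem 4

Fix a stealthy attack. For a bounded Borel function $f$ on $\mathbb X$, define its *surplus*
$$\Delta_t(f)=\mathbb E[f(X_t)\mid\mathcal G_t]-f(Z_t).$$
This is a stationary sequence of functions of the ergodic process $(Z,A)$.

By (3), $\mathbb E[W_tf(X_{t+1})\mid\mathcal F_t]=P_of(X_t)$. By stealthiness, $\mathbb E[W_tf(Z_{t+1})\mid\mathcal G_t]=P_of(Z_t)$. Since $W_t$ is $\mathcal G_{t+1}$-measurable, it follows that
$$\mathbb E[W_t\,\Delta_{t+1}(f)\mid\mathcal G_t]=\Delta_t(P_of).\tag{12}$$

**Step 1: Under (a) or (b), if $\Delta_0(f)\ge0$ almost surely, then $\Delta_0(f)=0$ almost surely.**

Assume (a). By stationarity and (12), $\Delta_t(P_o^nf)\ge0$ for all $t$ and $n$. Put
$$h=\sum_{n\ge0}2^{-n}P_o^nf,\qquad H_t=\Delta_t(h).$$
Then $H_t\ge\Delta_t(f)\ge0$. Since $P_oh=2(h-f)$, equation (12) gives
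$$\mathbb E[W_tH_{t+1}\mid\mathcal G_t]\le2H_t.$$
As $W_t>0$, we obtain $\{H_t=0\}\subset\{H_{t+1}=0\}$ up to a null set. These two events have the same probability. So $\{H_0=0\}$ is almost surely shift invariant, and by ergodicity its probability is $0$ or $1$.

Let $z^*$ maximize $h$. On $\{Z_0=z^*\}$ we have $H_0\le0$, and hence $H_0=0$. This event has probability $\pi(z^*)>0$. Therefore $H_0=0$ almost surely, and so $\Delta_0(f)=0$.

Assume (b), and choose $\beta$ with $I<\beta<\kappa$. Put $\Pi_n=W_0\cdots W_{n-1}$. Iterating (12) gives
$$\mathbb E[\Pi_n\Delta_n(f)]=\mathbb E\,\Delta_0(P_o^nf)\le\sup P_o^nf-\inf P_o^nf=o(e^{-\beta n}).$$
By the ergodic theorem, $-n^{-1}\log\Pi_n\to\mathbb E\log r(Z_0,A_0)=I$ almost surely. For every $\eta>0$, stationarity and Markov's inequality now give
$$\mathbb P(\Delta_0(f)>\eta)=\mathbb P(\Delta_n(f)>\eta)\le\mathbb P(\Pi_n<e^{-\beta n})+\frac{e^{\beta n}}{\eta}\,\mathbb E[\Pi_n\Delta_n(f)].$$
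The right side tends to $0$, which completes Step 1.

**Step 2: The posterior is preserved.**

Use the measure $\tilde{\mathbb P}=W_0\mathbb P$ of Appendix C. By stealthiness, the $\tilde{\mathbb P}$-law of $(A_0,Z_1)$ given $\mathcal G_0$ is $\mu(da)P(Z_0,a,dz')$. So $A_0$ has law $\Lambda(Z_0,Z_1)$ given $(\mathcal G_0,Z_1)$. Comparing with (11), we get
$$\Lambda(Z_0,Z_1)=\tilde{\mathbb E}\big[\Lambda(X_0,X_1)\mid\mathcal G_0,Z_1\big].\tag{13}$$
This identity uses none of (a)–(c).

Put $f(x)=\int\|\mathsf m(\Lambda(x,x'))\|^2P_o(x,dx')$. By (13) and the orthogonality of conditional expectation,
$$\Delta_0(f)=\tilde{\mathbb E}\Big[\big\|\mathsf m(\Lambda(X_0,X_1))-\mathsf m(\Lambda(Z_0,Z_1))\big\|^2\,\Big|\,\mathcal G_0\Big]\ge0.$$
Under (a) or (b), this vanishes by Step 1. Under (c), it vanishes because $f$ is constant. Since $\mathsf m$ is injective, $\Lambda(X_0,X_1)=\Lambda(Z_0,Z_1)$ almost surely.

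**Step 3: The function $c$ is preserved.**

Under (c), every $c_n$ is constant by induction, and there is nothing to prove. Under (a) or (b), suppose that $c_j(X_t)=c_j(Z_t)$ for all $j\le n$ and all $t$. This is trivially true for $n=0$. By Step 2,
$$V:=\big(\Lambda(X_0,X_1),c_0(X_1),\dots,c_n(X_1)\big)=\big(\Lambda(Z_0,Z_1),c_0(Z_1),\dots,c_n(Z_1)\big).$$
Under $\tilde{\mathbb P}$, the law of $V$ is $c_{n+1}(X_0)$ given $\mathcal F_0$, and it is $c_{n+1}(Z_0)$ given $\mathcal G_0$. Put $\varphi=\mathsf m\circ c_{n+1}$. Since $\tilde{\mathbb P}=\mathbb P$ on $\mathcal F_0$, the tower property gives $\varphi(Z_0)=\mathbb E[\varphi(X_0)\mid\mathcal G_0]$. Hence
$$\Delta_0(\|\varphi\|^2)=\mathbb E\big[\|\varphi(X_0)-\varphi(Z_0)\|^2\mid\mathcal G_0\big]\ge0.$$
Step 1 yields $c_{n+1}(X_0)=c_{n+1}(Z_0)$. Induction and stationarity finish the proof. ∎

### E. Proofs of Theorem 5 and Corollary 6

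Suppose the loop is secure. By Lemmas 1 and 2, the resampling attack from any point of $E$ has $\gamma_k(\mathbb E\hat F_{1:n},F)\to0$. Lemma 3 with $d=\operatorname{dist}$ and $v(d)=0$ then gives (4).

Conversely, assume (4). By bounded convergence, it also holds for every initial law on $E$. Start the resampling attack with $X_1=Z_1\sim\pi$, so that $(Z,A)$ has law $F$. Let $S_t$ be the common signature at time $t$, and put
$$\omega(z,s)=\iint\operatorname{dist}(y,y')\,R(z,s,dy)\,R(z,s,dy').$$
By (8), given $(\mathcal F_t,S_t)$, the report $Z_{t+1}$ has law $R(Z_t,S_t,\cdot)$ and is independent of $X_{t+1}$. The triangle inequality gives
$$2\,\mathbb E\operatorname{dist}(X_{t+1},Z_{t+1})\ge\mathbb E\,\omega\big(Z_t,S(Z_t,Z_{t+1})\big).$$
The right side is determined by $F$ and does not depend on $t$. By (4) it is zero. Therefore
$$R\big(Z_t,S(Z_t,Z_{t+1}),\cdot\big)=\delta_{Z_{t+1}}\qquad F\text{-almost surely}.\tag{14}$$

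Now take any stealthy attack. By Theorem 4 and (14), it lives in $E$ and satisfies $R(Z_t,S(X_t,X_{t+1}),\cdot)=\delta_{Z_{t+1}}$. It is therefore a stationary resampling attack, and (4) gives $\mathbb E\operatorname{dist}(X_0,Z_0)=0$. This proves Theorem 5.

In the finite case, every possible transition has positive probability under $F$. So (14) is equivalent to condition 1, and (4) implies condition 1. By (8), the moves of the resampling chain on $E$ are exactly the pairs of possible transitions with equal signatures. Under condition 1 the diagonal is absorbing, and then (4) is equivalent to condition 2.

Neither condition involves $r$. The partitions induced by $(c_0,\dots,c_n)$ are computed by successive refinement and stabilize within $|\mathbb X|$ rounds. Condition 2 is a reachability question on at most $|\mathbb X|^2$ vertices. The test thus takes polynomial time.

Finally, fix two actions $a\ne a'$. For almost every $P$, all entries are positive and the ratios $P(x,a,x')/P(x,a',x')$ differ for distinct pairs $(x,x')$. This is because each coincidence is a nontrivial polynomial equation on a product of simplices. For such $P$, the map $\Lambda$ is injective, and so is $c_1$. Then $E$ is the diagonal and both conditions hold. ∎

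### F. Proof of Theorem 7

*Assumptions and rates.* The kernel (7) is weakly continuous. Its posterior $\Lambda(x,x')$ is the product of $\delta_{y'}$ and the law on $\{\pm1\}$ with mean $\zeta'\chi(u)$, so it is continuous. Also, $\mathrm{KL}(U(x,\cdot)\|\mu)=\int g\log g=I$ for every $x$.

Run two open-loop copies from $u\ge\tilde u$ with the same $\theta$ and $w$. Their order is preserved. Since $\theta$ is uniform,
$$\mathbb E(u_n-\tilde u_n)=\rho^n(u-\tilde u).$$
Taking $u=1$ and $\tilde u=0$ shows that the supremum in the definition of $\kappa$ is at least $\rho^n$. On the other hand, (7) gives
$$\|P_o(x,\cdot)-P_o(\tilde x,\cdot)\|_{TV}\le\Big(\frac\rho{1-\rho}+\frac16\Big)|u-\tilde u|.$$
Using this bound for the last step shows that the supremum is $O(\rho^n)$. The forgetting rate is therefore $-\log\rho=\kappa$.

In particular $P_o$ is uniformly ergodic, so it satisfies Doeblin's condition [19, Theorem 16.0.2]. The same holds for $P_c$, because $P_c\ge(\min g)P_o$.

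*The case $I<\kappa$.* The posterior $\Lambda(x,x')$ determines $y'$, $\zeta'$ and $u$. It follows that $c_1(x')$ determines $u'$, and so $S(x,x')$ determines $x'$. By Lemma 1, the resampling attack is truthful after one step. Thus (4) holds, and Theorem 5 gives security.

*The case $I>\kappa$.* Let the attacker start with a report whose first coordinate is $\tilde u<u$. From $x$ and $x'$ it recovers $\theta$ and $w$, and it reports
$$\tilde u'=\rho\int_0^{\tilde u}g(s-\theta)\,ds+(1-\rho)w,\qquad\tilde y'=\theta,\qquad\tilde\zeta'=\zeta'\eta.$$
Here $\eta$ is a fresh sign with mean $\chi(\tilde u)/\chi(u)\le1$. The product $\xi\eta$ has mean $\chi(\tilde u)$. So, given the past and the action, the report has exactly the honest transition law.

The gap $D=u-\tilde u$ evolves by
$$D'=\rho\int_{\tilde u}^ug(s-\theta)\,ds\ge\rho(\min g)D>0,$$
so the attack can continue forever. The angle $\theta$ has density $g(\tilde u-\theta)$. As $D\to0$, the ratio $D'/D$ approaches $\rho g(\tilde u-\theta)$ uniformly. Hence, uniformly in $\tilde u$,
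$$\mathbb E\big[(D'/D)^{-\beta}\mid u,\tilde u\big]\longrightarrow\rho^{-\beta}\int g^{1-\beta}.$$
The limit equals $1$ at $\beta=0$, and its derivative there is $\kappa-I<0$. Fix $\beta>0$ for which it is below $1$.

For small $D$ this gives a contraction of $D^{-\beta}$ in mean, and for all other $D$ the quantity $D'^{-\beta}$ is bounded. So there are $\vartheta<1$ and $B<\infty$ with
$$\mathbb E[D'^{-\beta}\mid u,\tilde u]\le\vartheta D^{-\beta}+B.$$
Iterating and applying Jensen's inequality, we get
$$\liminf_{t\to\infty}\mathbb ED_t\ge\Big(\frac{1-\vartheta}{B}\Big)^{1/\beta}>0,$$
however small the initial gap. The reports have the honest law, so Lemmas 2 and 3 give $v(d)>0$ for $d=|u-\tilde u|$. The loop is not secure. ∎

### G. Proof of Theorem 8

Let $\nu_0$ be the standard Gaussian law conditioned on $\mathbb X$, and put
$$q(w,y)=\frac{e^{w\cdot y}}{\int e^{w\cdot y'}\nu_0(dy')}.$$
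The transition density with respect to $\nu_0$ is $q(f(x,a),x')$. For $\theta=(z,z')\in\mathbb X^2$, a finite nonnegative measure $\nu$ on $\mathbb X^2$ and a bounded Borel map $g:\mathbb X\to\mathbb R^p$, define
$$\Psi(\theta,\nu;g)=q(g(z),z')-\int q(g(x),x')\,\nu(dx,dx').$$
Call $f$ *rigid* if the equations
$$\Psi(\theta,\nu;f(\cdot,a))=0\quad\text{for all }a\in[0,1]\tag{15}$$
force $\nu=\delta_\theta$.

**Step 1: Rigid plants are secure.** The posterior $\Lambda(x,x')$ has $\mu$-density $q(f(x,a),x')/\bar q(x,x')$, where the normalizer $\bar q$ is continuous and positive. Take a stealthy attack and put $\theta=(Z_0,Z_1)$. Let $\nu'$ be the $\tilde{\mathbb P}$-law of $(X_0,X_1)$ given $(\mathcal G_0,Z_1)$.

By (13), the measure $\nu=(\bar q(\theta)/\bar q)\,\nu'$ satisfies the equation in (15) for $\mu$-almost every $a$. By continuity and full support, it does so for every $a$. Rigidity gives $\nu'=\delta_\theta$, and hence $X_0=Z_0$ almost surely.

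**Step 2: If $\nu\ne\delta_\theta$, then $\Psi(\theta,\nu;g)\ne0$ for some polynomial map $g$.** Suppose $\Psi$ vanishes for all polynomial maps. Then it vanishes for all continuous $g$. By bounded convergence, it also vanishes for $g=w\mathbf 1_{\{z\}}$, for every $w\in\mathbb R^p$.

Let $\nu_z$ be the restriction of $\nu$ to $\{z\}\times\mathbb X$, and let $\alpha\ge0$ be the remaining mass. Since $q(0,\cdot)=1$, clearing the denominator gives
$$e^{w\cdot z'}=\int e^{w\cdot y}\nu_z(dy)+\alpha\int e^{w\cdot y}\nu_0(dy)\qquad\text{for all }w.$$
Uniqueness of Laplace transforms yields $\delta_{z'}=\nu_z+\alpha\nu_0$. Since $\nu_0$ has no atoms, $\alpha=0$, and so $\nu=\delta_\theta$.

**Step 3: A curve on which no analytic function vanishes identically.** Fix $\eta>0$. Put $u_0(a)=a$ and $u_i(a)=\eta\exp(-a^{-i})$ for $i\ge1$, with $u_i(0)=0$. These functions are smooth on $[0,1]$. As $a\downarrow0$, we have $u_{i+1}=o(u_i^j)$ for every $j$.

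Let $\Phi$ be a nonzero real analytic germ at $0\in\mathbb R^{N+1}$. We claim that, for some $j$ and all small $a>0$,
$$|\Phi(u_0(a),\dots,u_N(a))|\ge u_N(a)^j>0.$$
For $N=0$ this is clear. For $N\ge1$, write
$$\Phi=u_N^{\,i}\big(\Phi_0(u_0,\dots,u_{N-1})+u_N\Phi_1\big)$$
with $\Phi_0$ and $\Phi_1$ analytic and $\Phi_0\ne0$. By induction, $|\Phi_0|$ is at least a power of $u_{N-1}$ along the curve, so $u_N=o(|\Phi_0|)$. The claim follows with $j=i+1$.

**Step 4: Rigid plants form a dense $G_\delta$.** Fix a metric for weak convergence of finite nonnegative measures on $\mathbb X^2$. Let $\mathcal K_j$ be the set of pairs $(\theta,\nu)$ such that $\nu$ has mass at most $j$ and is at distance at least $1/j$ from $\delta_\theta$. This set is compact.

Let $\mathcal U_j$ be the set of $f$ for which (15) has no solution in $\mathcal K_j$. It is open, by compactness of $\mathcal K_j$ and continuity of $\Psi$. The rigid plants are exactly $\bigcap_j\mathcal U_j$. By Baire's theorem, it suffices to show that each $\mathcal U_j$ is dense.

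Polynomial maps are dense in $C^\infty(\mathbb X\times\mathbb A,\mathbb R^p)$, so fix a polynomial map $f_0$. By Step 2 and compactness, there are polynomial maps $g_1,\dots,g_N$ such that every $(\theta,\nu)\in\mathcal K_j$ has $\Psi(\theta,\nu;g_i)\ne0$ for some $i$. Put $h_i=g_i-f_0(\cdot,0)$. For each $(\theta,\nu)\in\mathcal K_j$, consider
$$\Phi(a,w_1,\dots,w_N)=\Psi\Big(\theta,\nu;\ f_0(\cdot,a)+\sum_iw_ih_i\Big).$$
This function is real analytic on $\mathbb R^{N+1}$, because it integrates a jointly analytic function over a compact set. It is nonzero at $a=0$ when $w$ is a suitable coordinate vector. Its germ at the origin is therefore nonzero.

By Step 3, for every $\eta>0$ the map
$$f_\eta(x,a)=f_0(x,a)+\eta\sum_{i=1}^Ne^{-a^{-i}}h_i(x)$$
belongs to $\mathcal U_j$. Since $f_\eta\to f_0$ in $C^\infty$ as $\eta\to0$, the set $\mathcal U_j$ is dense. ∎

### H. Proofs of Theorems 9 and 10

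*Theorem 9.* If a window of length $n\le m$ triggers (5), then that window or the reference record is at MMD at least $\varepsilon_n$ from $F$. By Lemma 2 with $u=b+2\log n$, this has probability at most $4e^{-b}/n^2$. Summing over $n$ and over the first $t$ times gives $\mathbb P_\infty(T\le t)\le7te^{-b}$. Consequently,
$$\mathbb E_\infty T\ge\sum_{t\ge0}(1-7te^{-b})_+\ge e^b/14.$$

*Theorem 10(i).* Take $n_0$ and $C_1$ from Lemma 3 with tolerance $\epsilon/2$. Let $n$ be the least integer with $n\ge n_0$ and $3C_1\varepsilon_n\le\epsilon/2$. Then $n\le C_2b$ for a constant $C_2$ independent of $b\ge1$. If $m\ge n$, Lemma 2 gives $\gamma_k(\hat F_{\rm ref},F)<\varepsilon_n$ with probability at least $1-2e^{-b}$. Fix such a record.

Consider a block $J=\{s+1,\dots,s+n\}$, and let the process continue after an alarm. If $T>s+n$, then $\gamma_k(\hat F_J,F)\le3\varepsilon_n$. In all cases this distance is at most $2$. By convexity,
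$$\gamma_k\big(\mathbb E[\hat F_J\mid\mathcal F_{s+1}],F\big)\le3\varepsilon_n+2\,\mathbb P(T\le s+n\mid\mathcal F_{s+1}).$$
Given $\mathcal F_{s+1}$, the process on $J$ is again an attack. Lemma 3 therefore gives
$$\mathbb E\Big[\sum_{t\in J}(d_t-v(d)-\epsilon)\,\Big|\,\mathcal F_{s+1}\Big]\le2C_1n\,\mathbb P(T\le s+n\mid\mathcal F_{s+1}).$$
Multiply by the $\mathcal F_{s+1}$-measurable indicator of $\{T>s\}$, and sum over $s=\tau,\tau+n,\dots$ with $s<N$. The events $\{s<T\le s+n\}$ are disjoint. So, given $T>\tau$, the expected total is at most $2C_1n$.

This total differs from the sum in (6) by at most $n$ terms, each of absolute value at most $2$. Thus (6) holds with $C=(2C_1+2)C_2$.

*Theorem 10(ii).* Choose $\epsilon>0$ and a stealthy attack with $\mathbb E\,d_0\ge w+\epsilon$, and restrict it to times $t\ge1$. Under this attack $T'$ has its honest distribution, so $\mathbb P(T'<N)\le N/M\le\epsilon/2$. Since $d_t-w\le1$,
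$$\mathbb E\sum_{t=1}^{T'\wedge N}(d_t-w)\ge N\epsilon-N\,\mathbb P(T'<N)\ge\frac{\epsilon N}2.$$
∎

## References

[1] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. Allerton Conference*, 2009.

[2] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017. arXiv:1606.08741.

[3] H. Chen, J. Tang, and A. Gupta, "Change detection of Markov kernels with unknown pre and post change kernel," arXiv:2201.11722, 2022.

[4] Q. Zhang, Z. Sun, L. C. Herrera, and S. Zou, "Data-driven quickest change detection in (hidden) Markov models," arXiv:2210.11988.

[5] H. Chen, A. Gupta, Y. Sun, and N. Shroff, "Model-free change point detection for mixing processes," arXiv:2312.09197.

[6] W. Chen, T. Banerjee, and V. Tarokh, "Conditional score learning for quickest change detection in Markov transition kernels," arXiv:2511.03953.

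[7] B. Satchidanandan and P. R. Kumar, "On the design of security-guaranteeing dynamic watermarks," *IEEE Control Systems Letters*, vol. 4, 2020.

[8] W.-H. Ko, B. Satchidanandan, and P. R. Kumar, "Theory and implementation of dynamic watermarking for cybersecurity of advanced transportation systems," in *Proc. IEEE CNS*, 2016.

[9] J. Tang, J. Song, and A. Gupta, "A dynamic watermarking algorithm for finite Markov decision problems," arXiv:2111.04952.

[10] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708.

[11] R. Rani and M. Franceschetti, "Fundamental limits of man-in-the-middle attack detection in model-free reinforcement learning," arXiv:2603.27592.

[12] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet, "Hilbert space embeddings and metrics on probability measures," *J. Mach. Learn. Res.*, vol. 11, 2010.

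[13] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[15] K. G. Larsen and A. Skou, "Bisimulation through probabilistic testing," *Information and Computation*, vol. 94, 1991.

[16] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, 1956.

[17] Y. Mo and B. Sinopoli, "False data injection attacks in control systems," in *Proc. First Workshop on Secure Control Systems*, 2010.

[18] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015.

[19] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
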